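# Precommitment Without a Clock: Sharp Memory Bounds for MDPs with General Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A precommitted agent with quasi-hyperbolic (QH) preferences acts optimally with one bit of memory. Under other time preferences its optimal plan depends on the date, and the usual implementation needs a counter as long as the horizon. We determine how much memory is really needed to lose at most a fraction $\varepsilon$ of the total discount weight, in the worst case over finite Markov decision processes and time scales. For every convex discount profile with a summable power-law bound that is not QH, including generalized hyperbolic discounting, the answer is $\Theta(1/\varepsilon)$ memory states. For profiles with a deadline, including the standard finite-horizon objective, it is $\Theta(1/\varepsilon^2)$. Neither bound depends on the horizon or on the size of the environment. Among nonincreasing profiles with such a power-law bound, only QH profiles need $o(1/\varepsilon)$ states.

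## I. Introduction

Under exponential discounting, an optimal reinforcement learning (RL) agent needs no memory, because the current state determines its action. Human time preferences are not exponential [2], [3]. They are better described by a return

$$\sum_{t\ge0} d(t)\,r_t$$

with a general discount function $d$. A *precommitted* agent [2] chooses a plan that maximizes this return at time zero and then follows it. Such a plan usually depends on the date, so the agent must keep track of time.

For QH discounting [4], where $d(0)=1$ and $d(t)=\sigma\gamma^t$ for $t\geq1$, Eshwar [1] showed that an optimal plan uses one rule at the first step and another thereafter, and learned it with two Q-tables. Thus two memory states suffice, however large the environment and however patient the agent.

This paper asks how much of that simplicity survives under other preferences. We consider agents with $K$ memory states and no external clock. Let $n$ be the time scale of the discount function, and let $K$ be at most a small multiple of $n$. The worst-case loss behaves as follows.

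- **QH preferences:** it is zero once $K\ge2$.
- **Other convex preferences**, such as $d(t)=(1+t/n)^{-\alpha}$ with $\alpha>1$, or a finite mixture of distinct exponentials: it is $\Theta(n/K)$.
- **Deadlines**, such as $d(t)=\mathbf 1\{t<n\}$: it is $\Theta(n/\sqrt K)$.

The convex case is the main result. A $K$-state agent can measure elapsed time only to within order $n/\sqrt K$, and a timing error can cost a proportional amount of reward even when $d$ is smooth. Our agent avoids this cost by letting the meaning of its memory states depend on the current state. Its random updates preserve the expected marginal cost of delay.

The closest earlier results depend on the environment. For sums of exponentials, optimal plans become stationary after an instance-dependent date [5], [6], which is polynomially bounded when the discount factors are well spaced [7]. Chatterjee and Ibsen-Jensen [8] proved that deterministic counters for finite-horizon reachability need a number of bits linear in the number of states. Zhang, Ji and Du [9] compared stationary and non-stationary policies up to multiplicative factors. Fedus et al. [10] approximated hyperbolic values by combining exponential ones, which does not in general give the precommitted optimum.

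Our proofs draw on three older ideas. Representing plans by linear lower bounds on a convex value function comes from partially observable control [11]. Carrying a promised marginal value as a state variable comes from optimal taxation [12]. The limit on finite-state timekeeping originates with Aldous and Shepp [13], who proved a variance bound. We need, and prove, a bound in probability.

**Contributions:**

1. We construct a $K$-state controller with loss $O(n/K)$ for convex discount functions and their differences. It works from every initial state.
2. We obtain loss $O(n/\sqrt K)$ for general nonincreasing discounting. For a finite horizon, a simple model-free algorithm attains this rate.
3. We prove matching lower bounds, which single out QH discounting as the only exception to the rate $\Omega(n/K)$.

**Organization:** Section II defines the model and states the main theorem. Section III evaluates plans that are executed at the wrong date. Section IV constructs the controllers. Section V proves the lower bounds, and Section VI concludes.

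## II. Setup and Preliminaries

### A. Setup

A Markov decision process (MDP) $M=(\mathcal S,\mathcal A,\mathcal P,r)$ has finite state and action spaces, a time-homogeneous transition kernel, and rewards $r(s,a)\in[0,1]$. For an absolutely summable sequence $d$ and a policy $\nu$, let

$$V^d_\nu(s)=\mathbb E\Big[\sum_{t\ge0}d(t)r(s_t,a_t)\,\Big|\,s_0=s\Big].$$

Let $V^d_*(s)$ be the supremum over all randomized, history-dependent policies.

**Definition 1.** A *$K$-state controller* has a memory $m_t\in\{1,\dots,K\}$. It draws $m_0$ given $s_0$, the action $a_t$ given $(m_t,s_t)$, and $m_{t+1}$ given $(m_t,s_t,a_t,s_{t+1})$. These distributions do not depend on $t$. The worst-case loss with $K$ states is

$$\mathcal L_K(d)=\sup_M\ \inf_{K\text{-state }\nu}\ \max_s\big[V^d_*(s)-V^d_\nu(s)\big].$$

The loss is positively homogeneous in $d$, is at most $\|d\|_1$, and satisfies

$$\mathcal L_K(d)\le \mathcal L_K(d')+2\|d-d'\|_1. \tag{1}$$

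### B. The Memory Cost of Precommitment

We separate the shape of a preference from its time scale by writing $d_n(t)=\varphi(t/n)$ for real $n\ge1$. Our assumption on the *profile* $\varphi$ is the following.

$\mathcal A_1$. **Summable envelope:** $\varphi:[0,\infty)\to[0,\infty)$ is nonincreasing, and $\varphi(x)\le A(1+x)^{-\alpha}$ for some $A>0$ and $\alpha>1$.

Call $\varphi$ *QH* if $\varphi(x)=\sigma e^{-\kappa x}$ for all $x>0$, where $\sigma\ge0$ and $\kappa>0$.

**Theorem 1 (Memory cost).** *Suppose $\mathcal A_1$ holds. If $\varphi$ is QH, then $\mathcal L_2(d_n)=0$. Otherwise there are $c,C>0$, depending only on $\varphi$, such that the following hold whenever $1\le K\le cn$.*

*(a) $cn/K\le \mathcal L_K(d_n)\le Cn/\sqrt K$.*

*(b) If $\varphi$ is convex, or is a difference of two convex functions satisfying $\mathcal A_1$, then $\mathcal L_K(d_n)\le Cn/K$.*

*(c) If $\varphi$ is discontinuous at some $x_0>0$, then $\mathcal L_K(d_n)\ge cn/\sqrt K$.*

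*The upper bounds hold for all $K\geq1$.*

The QH statement follows from [1, Sec. IV]: after the first step, an exponentially optimal stationary policy is optimal. The upper bounds follow from Theorems 2 and 3, and the lower bounds from Theorem 4.

## III. Policy Evaluation

A controller without a clock will sometimes follow the plan for a date $\tau$ when the true time is $t$. In this section we bound the value of doing so by an affine function of $t$.

Put $h(t)=(1+t/n)^{-\alpha}$. In Sections III and IV, $C$ denotes constants that depend only on $\alpha$. We work under the following assumption.

$\mathcal A_2$. **Convex decomposition:** $d=d^+-d^-$, where $d^+$ and $d^-$ are convex sequences with $0\le d^\pm\le h$.

Define the modified reward

$$R(t,s,a)=r(s,a)\,d^+(t)+(1-r(s,a))\,d^-(t)+h(t).$$

It equals $d(t)r(s,a)$ plus a function of $t$ alone, so every policy has the same loss under both objectives. It lies in $[0,2h(t)]$ and is convex and nonincreasing in $t$.

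Let $V(\tau,s)$ be the optimal total modified reward from state $s$ at date $\tau$. Fix deterministic rules $\pi_\tau$ attaining

$$V(\tau,s)=\max_a\big[R(\tau,s,a)+\mathbb E\,V(\tau+1,s')\big].$$

The *marginal cost of delay* of this plan is

$$G(\tau,s)=\mathbb E^\pi\Big[\sum_{u\ge\tau}\big(R(u,s_u,a_u)-R(u+1,s_u,a_u)\big)\,\Big|\,s_\tau=s\Big].$$

Since $d^\pm$ are nonincreasing, $h(\tau)\le G(\tau,s)\le3h(\tau)$. Define the line

$$\ell_{\tau,s}(t)=V(\tau,s)-(t-\tau)G(\tau,s).$$

**Lemma 1 (Supporting lines).** *For integers $t,\tau\ge0$, with $a=\pi_\tau(s)$ and $s'\sim\mathcal P(\cdot|s,a)$,*

$$\ell_{\tau,s}(t)\le R(t,s,a)+\mathbb E\,\ell_{\tau+1,s'}(t+1). \tag{2}$$

*Moreover, $\ell_{\tau,s}(t)\le V(t,s)$, and $G(\cdot,s)$ is nonincreasing. Finally,*

$$\ell_{\tau,s}(t)\le C(n+\tau)h(\tau),\qquad \ell_{\tau,s}(t)>0\ \Longrightarrow\ n+t\le C(n+\tau). \tag{3}$$

*Proof.* By the recursions for $V$ and $G$,

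$$\ell_{\tau,s}(t)-\mathbb E\,\ell_{\tau+1,s'}(t+1)=R(\tau,s,a)+(t-\tau)\big(R(\tau+1,s,a)-R(\tau,s,a)\big).$$

Convexity bounds the right side by $R(t,s,a)$, which proves (2). Iterating (2) bounds $\ell_{\tau,s}(t)$ by the value of a policy started at time $t$, and hence by $V(t,s)$. So $\ell_{\tau,s}$ supports $V(\cdot,s)$ at $\tau$, and the slopes of these lines are monotone in $\tau$. For (3), combine $V(\tau,s)\le C(n+\tau)h(\tau)$ with $h(\tau)\le G(\tau,s)\le3h(\tau)$. ∎

We next bound the cost of replacing a line by a random line with the same mean slope. Fix $s$ and omit it from the notation. For $g>0$, put

$$x(g)=\min\{\tau\ge0:G(\tau)<g\},\qquad b(g)=\inf_{t\in[0,\infty)}\big[U(t)+gt\big],$$

where $U=\sup_\tau\ell_\tau$. Since $U(\tau)=\ell_\tau(\tau)$, we have $\ell_\tau(t)=b(G(\tau))-G(\tau)t$.

**Lemma 2 (Cost of rounding).** *For each $g>0$ there is a random date $\tau(g)\ge0$, supported on $\{x(g)-1,x(g)\}$, such that $\mathbb E\,\ell_{\tau(g)}(t)\ge b(g)-gt$ for all $t\ge0$. If $g'>0$ is a finitely supported random variable, then for every $g_*>0$,*

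$$b(\mathbb Eg')-\mathbb E\,b(g')\le\mathbb E\Big[|g'-g_*|\,\big(|x(g')-x(g_*)|+1\big)\Big]. \tag{4}$$

*Proof.* Write $x=x(g)$. If $x=0$, the infimum defining $b(g)$ is attained at $y(g)=0$, and we take $\tau(g)=0$.

If $x\ge1$, the lines $\ell_{x-1}$ and $\ell_x$ meet at a point $y(g)\in[x-1,x]$. By Lemma 1, $U=\max(\ell_{x-1},\ell_x)$ on this interval. As $G(x-1)\ge g>G(x)$, a mixture of the two lines has slope $-g$. It supports $U$ at $y(g)$, so it equals $b(g)-gt$.

In both cases $y(g)$ attains the infimum, so $b(\tilde g)\le b(g)+(\tilde g-g)y(g)$ for all $\tilde g>0$. Applying this at $g_*$ and at $g'$ gives

$$b(\mathbb Eg')-\mathbb E\,b(g')\le\mathbb E\big[(g'-g_*)(y(g_*)-y(g'))\big],$$

which implies (4). ∎

The controller will usually hold its date fixed while real time passes. The next lemma bounds the resulting mismatch in slope.

**Lemma 3 (Holding a date).** *Let $D\ge1$ be an integer and $\tau\ge2D$. Let $s_0,s_1,\dots$ be generated by the stationary policy $\pi_\tau$, and put $\Delta(s)=G(\tau,s)-G(\tau+1,s)$. Then*

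$$\mathbb E\sum_{m=1}^D\Delta(s_m)\le2\big(G(\tau-2D,s_0)-G(\tau,s_0)\big).$$

*Proof.* Put $B_u(s)=V(\tau-u,s)-\ell_{\tau,s}(\tau-u)\ge0$. For $1\le u\le\tau$, the Bellman inequality and (2) give

$$B_u(s)\ge\mathbb E\big[V(\tau-u+1,s')-\ell_{\tau+1,s'}(\tau-u+1)\big]\ge\mathbb E\big[B_{u-1}(s')+(u-1)\Delta(s')\big].$$

The second step uses $\ell_{\tau,s'}(\tau)\ge\ell_{\tau+1,s'}(\tau)$. Iterating from $u=2D$ down to $u=D+1$ yields $D\,\mathbb E\sum_{m=1}^D\Delta(s_m)\le B_{2D}(s_0)$. Finally, $\ell_{\tau-2D,s_0}(\tau)\le V(\tau,s_0)$ gives

$$B_{2D}(s_0)\le2D\big(G(\tau-2D,s_0)-G(\tau,s_0)\big).\qquad∎$$

## IV. Near-Optimal Control

### A. Structure of the Memory

**Bands.** Fix $p>\alpha/(\alpha-1)$ and put $\beta=1-1/p$, so that $\alpha\beta>1$. For an integer $N\ge1$, let

$$g_i=(i/N)^p,\qquad\theta_i=g_{i+1}-g_i.$$

Call $[g_i,g_{i+1})$ *band $i$*. Choose $i_0\ge5$, depending only on $p$, with two properties. First, $(1+2/i_0)^{p-1}\le4/3$. Second, any five consecutive widths with indices at least $i_0-4$ are within a factor $1.1$ of each other.

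For $i\ge1$, let $I_i(s)$ be the set of dates $\tau$ for which $G(\tau,s)$ lies in band $i$. It is a finite interval of integers, and it is empty for $i>3N$. We will use

$$\tau\in I_k(s)\cap I_i(s'),\quad i\ge i_0\quad\Longrightarrow\quad\theta_k\le4\theta_i. \tag{5}$$

Indeed, $g_k\le3h(\tau)<3g_{i+1}$ gives $k+1\le3^{1/p}(i+2)$, so $\theta_k/\theta_i\le((k+1)/i)^{p-1}\le4$.

**Stored dates.** Put $\Lambda=2^{16}$. Let $D_i(s)$ be the least member of $\{1,2,4,\dots\}$ that is at least $|I_i(s)|/\Lambda$. The set $\mathcal M(s)$ consists of $0$ and, for each $1\le i\le3N$,

- the multiples of $D_i(s)$ in $I_i(s)$;
- the nonnegative members of $\{x(g_i)-1,x(g_i)\}$, computed at $s$.

Thus $|\mathcal M(s)|\le3N(\Lambda+2)+1$. In state $s$, the memory stores the rank of a date in $\mathcal M(s)$. One further, absorbing memory state means that the controller has *quit*, after which it plays any fixed action.

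**Anchors.** At each state, every band $k\geq1$ has an *anchor* in $\mathcal M(s)$ and a nominal slope $\hat g_k$ in that band.

- If $I_k$ is empty, put $\hat g_k=g_k$. The anchor is the random date $\tau(g_k)$ of Lemma 2.
- If $1\le|I_k|<40$, the anchor is any $\tau\in I_k$, and $\hat g_k=G(\tau)$.
- If $|I_k|\ge40$, let $D$ be the power of two with $|I_k|/80<D\le|I_k|/40$. The anchor is a multiple $\tau$ of $D$ such that $\tau-2D,\tau\in I_k$ and

$$G(\tau-2D)-G(\tau)\le\theta_k/16. \tag{6}$$

In the last case we again put $\hat g_k=G(\tau)$. Such a date exists because $I_k$ contains at least 19 non-overlapping intervals of this form, and $G$ falls by less than $\theta_k$ on $I_k$. It lies in $\mathcal M(s)$ because $D_k(s)\le D$.

**Resets.** Let $g$ lie in band $j\ge i_0-2$. The operation $\mathrm{Reset}(g)$ draws a band $k\in\{j-2,\dots,j+2\}$ and moves the date to its anchor. The five probabilities are each at least $1/20$ and satisfy $\mathbb E\hat g_k=g$.

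To see that this is possible, let $\theta$ be the smallest of the five widths. Give probability $0.1$ to each of the three middle bands. Their total contribution to $\mathbb E(\hat g_k-g)$ is at most $0.33\theta$ in absolute value. The outer nominal slopes lie on opposite sides of $g$, at distances in $[\theta,3.3\theta]$. Splitting the remaining mass to cancel this contribution gives each outer band at least $(0.7-0.33)/6.6>1/20$.

### B. The Controller for Convex Discounting

---

**Algorithm 1: Slope-preserving controller**

**Initialize:** $\tau=0$. Repeat the following until quitting.

1. In state $s$, play $\pi_\tau(s)$ and observe $s'$.
2. Put $g=G(\tau,s')$, $g^+=G(\tau+1,s')$ and $\Delta=g-g^+$. Let $i$ be the band of $g$.
3. If $g^+<g_{i_0}$, quit.
4. Else if $\Delta\ge\theta_i$, do $\mathrm{Reset}(g^+)$ at $s'$.
5. Else if $\tau\notin\mathcal M(s')$, do $\mathrm{Reset}(g^+)$ at $s'$.
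6. Else do $\mathrm{Reset}(g-\theta_i)$ at $s'$ with probability $\Delta/\theta_i$, and keep $\tau$ otherwise.

---

We call a reset in line 5 a *grid reset*, and one in line 4 or 6 a *drift reset*. In lines 5 and 6, the argument of the reset lies in band $i-2$, $i-1$ or $i$. Hence $i$ is among the five bands that can be drawn.

**Theorem 2 (Convex discounting).** *Suppose $\mathcal A_2$ holds. Then $\mathcal L_K(d)\le Cn/K$ for all $K\ge1$.*

*Proof.* Algorithm 1 has $O(N)$ memory states, and $\mathcal L_K(d)\le Cn$ always holds. It therefore suffices to show that the algorithm loses at most $Cn/N$ from every initial state.

Let $\tau_t$ be the stored date at time $t$. Put $Z_t=\ell_{\tau_t,s_t}(t)$, with $Z_t=0$ after quitting, so that $Z_0=V(0,s_0)$. Let $T$ be the first time at which $Z_t\le0$. Only finitely many dates are stored, so $T$ is bounded by (3). The controller does not need to know $T$.

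*Step 1: weights.* Give a reset that lands in band $k$ the weight $W=\theta_k(|I_k|+1)$. Write $x=x(g_k)$. Both $|I_k|$ and the new date $\tau$ are at most $x$.

We also have $g_k\le Ch(x)$. For $x\ge1$, this follows from $g_k\le G(x-1)\le3h(x-1)$. For $x=0$, it follows from $k\le3N+2$. Since $\theta_k\le Cg_k^\beta/N$ and $\alpha\beta>1$,

$$\theta_k\le Ch(\tau)^\beta/N,\qquad W\le C(x+1)h(x)^\beta/N\le Cn/N. \tag{7}$$

*Step 2: the weights control the loss.* Condition on the history up to the observation of $s'=s_{t+1}$, and compare $Z_{t+1}$ with $\ell_{\tau+1,s'}(t+1)$.

If the controller quits, then $h(\tau+1)\le(i_0/N)^p$. By (3) and $1-1/\alpha>1/p$,

$$\ell_{\tau+1,s'}(t+1)\le Cn\,h(\tau+1)^{1-1/\alpha}\le Cn/N.$$

Otherwise, let $g'=\hat g_k$ after a reset, and $g'=g$ if the date is kept. In each of lines 4–6 we have $\mathbb Eg'=g^+$. The terms containing the true time therefore cancel, and Lemma 2 gives

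$$\ell_{\tau+1,s'}(t+1)-\mathbb EZ_{t+1}\le b(g^+)-\mathbb E\,b(g').$$

Apply (4) with $g_*=g^+$ in lines 4 and 5, and with $g_*=g$ in line 6. Keeping the date contributes zero. After a reset, $g'$ and $g_*$ lie in the same five bands $j-2,\dots,j+2$. The right side is thus at most

$$C\,\mathbb P(\text{reset})\,\theta_j\Big(1+\sum_{|k-j|\le2}|I_k(s')|\Big)\le C\,\mathbb E\big[W\mathbf 1\{\text{reset}\}\big],$$

because a reset draws each of these bands with probability at least $1/20$.

List the resets at times up to and including $T$ as $t_1<t_2<\cdots$, with weights $W_1,W_2,\dots$. Set $W_e=0$ beyond the end of the list, and put $\Sigma=\mathbb E\sum_eW_e<\infty$. Sum (2) and the bounds above over $t<T$. Since $Z_T\le0$, $R\geq0$, and the controller quits at most once,

$$V(0,s_0)-\mathbb E\sum_{t\ge0}R(t,s_t,a_t)\le Cn/N+C\Sigma. \tag{8}$$

*Step 3: charging a reset.* Condition on the history through reset $e$, which lands in band $k$. Put $Q_e=\theta_k(t_{e+1}-t_e)$, or $Q_e=0$ if $e$ is last in the list. We claim that

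$$W_e\le2W_e\,\mathbb P(e\text{ is last})+320\,\mathbb EQ_e+\tfrac12\,\mathbb EW_{e+1}. \tag{9}$$

If $|I_k|<40$, then either $e$ is last or $Q_e\ge\theta_k\ge W_e/40$, so (9) holds.

Suppose $|I_k|\ge40$, and let $D$ be as in the definition of the anchor $\tau$. While $\tau$ is held, a drift reset has probability at most $\Delta/\theta_i\le4\Delta/\theta_k$ per step, by (5). By Lemma 3 and (6), the probability that the next reset is a drift reset within $D$ steps is at most $1/2$. So with probability at least $1/2$, one of the following occurs.

(i) Reset $e$ is last.

(ii) Reset $e+1$ occurs after more than $D$ steps. Then $Q_e\ge D\theta_k\ge W_e/160$.

(iii) Reset $e+1$ is a grid reset at some state $s'$. Since $\tau$ is a multiple of $D$ and $\tau\notin\mathcal M(s')$, its band there satisfies $|I_i(s')|>\Lambda D$. That band is drawn with probability at least $1/20$. By (5), the conditional expectation of $W_{e+1}$ is at least

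$$\frac1{20}\cdot\frac{\theta_k}4\cdot\Lambda D\ge\frac{\Lambda W_e}{12800}\ge4W_e.$$

It follows that

$$\frac12\le\mathbb P(e\text{ is last})+\frac{160\,\mathbb EQ_e}{W_e}+\frac{\mathbb EW_{e+1}}{4W_e},$$

which is (9).

*Step 4: summation.* For $t_e\le t<t_{e+1}$ we have $Z_t>0$, so (3) and (7) give $\theta_k\le Ch(t)^\beta/N$. Therefore

$$\sum_eQ_e\le\frac CN\sum_{t\ge0}h(t)^\beta\le Cn/N.$$

The last reset has weight at most $Cn/N$ by (7). Taking expectations in (9) and summing over $e$ gives $\Sigma\le Cn/N+\Sigma/2$. Hence $\Sigma\le Cn/N$, and (8) completes the proof. ∎

**Remark 1.** The controller is built from two tables: the optimal rules $\pi_\tau$ and their evaluation $G$ under the differenced reward. Given these, it makes no use of the transition kernel.

### C. General Nonincreasing Discounting

**Theorem 3.** *If $d$ is nonincreasing and $0\le d\le h$, then $\mathcal L_K(d)\le Cn/\sqrt K$ for all $K\geq1$.*

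*Proof.* Put $\delta=K^{-1/2}$, $c_u=d(u)-d(u+1)$ and $w_u=\delta(n+u)$. Define the convex sequences

$$d^+(t)=\sum_uc_u\frac{(u+w_u-t)_+}{w_u},\qquad d^-(t)=\sum_uc_u\frac{(u-t)_+}{w_u}.$$

Their difference $\tilde d$ replaces each step in $d(t)=\sum_uc_u\mathbf 1\{t\le u\}$ by a ramp of length $w_u$. Hence

$$\|\tilde d-d\|_1\le\sum_uc_uw_u=\delta\Big(nd(0)+\sum_{t\ge1}d(t)\Big)\le C\delta n.$$

Each term of $d^+(t)$ is at most $2c_u/\delta$, and it vanishes unless $2(n+u)>n+t$. So $d^-\le d^+\le2^{\alpha+1}h/\delta$. Theorem 2 and (1) give $\mathcal L_K(d)\le Cn/(\delta K)+C\delta n$, as required. ∎

### D. Model-Free Algorithm for a Finite Horizon

For $d(t)=\mathbf 1\{t<H\}$, the rate of Theorem 3 also follows from the standard device of randomizing a deadline [14]. This gives a $K$-table counterpart of the algorithm in [1].

Let $K\le H$, $\lambda=K/H$ and $Q^{K+1}=0$. In round $m$, draw $s'\sim\mathcal P(\cdot|s,a)$ for each $(s,a)$ and, for $j=1,\dots,K$, update

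$$Q^j(s,a)\leftarrow(1-\eta_m)Q^j(s,a)+\eta_m\Big[r(s,a)+(1-\lambda)\max_{a'}Q^j(s',a')+\lambda\max_{a'}Q^{j+1}(s',a')\Big].$$

The associated controller starts with $j=1$ and acts greedily for $Q^j$. At each step it increments $j$ with probability $\lambda$, unless $j=K$.

**Proposition 1.** *Suppose $\eta_m\in(0,1]$, $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$. Almost surely, from some round on, this controller loses at most $2H/\sqrt K$.*

*Proof.* The update is Q-learning for the MDP on pairs $(s,j)$ that terminates at $j=K+1$. Under every policy, the termination time $Y$ is a sum of $K$ independent geometric variables, with mean $H$ and variance at most $H^2/K$. When all policies terminate, Q-learning with these stepsizes converges almost surely [15]. So its greedy actions are eventually optimal.

For any policy, the rewards collected before $Y$ and before $H$ differ by at most $|Y-H|$. Applying this to the controller and to an optimal $H$-step plan bounds the loss by $2\,\mathbb E|Y-H|\le2H/\sqrt K$. ∎

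## V. Lower Bounds

### A. The Precision of a Finite-State Clock

**Lemma 4.** *Let $Y$ be the absorption time of a Markov chain with at most $K$ transient states and one absorbing state. If $y\ge200K$, then*

$$\mathbb P\Big(|Y-y|\le\frac{y}{200\sqrt K}\Big)<0.99.$$

*Proof.* Put $w=y/(200\sqrt K)\ge1$ and $E=\{|Y-y|\le w\}$, and suppose $\mathbb P(E)\ge0.99$. Let $X_t$ be the chain and $\mathcal F_t$ its history. Call a path *typical* if $\mathbb P(E\mid\mathcal F_t)\ge0.9$ for all $t$. By Doob's maximal inequality, typical paths have probability at least $0.9$.

On a typical path, $E$ holds. Moreover, two visits to the same transient state are at most $2w$ steps apart. Otherwise the remaining time from that state would have probability at least $0.9$ in each of two disjoint intervals.

Let $\omega=1/(10w)$ and $\chi(x)=\mathbb E_xe^{\mathrm i\omega Y}$. The martingale $M_t=\mathbb E[e^{\mathrm i\omega Y}\mid\mathcal F_t]$ equals $e^{\mathrm i\omega t}\chi(X_t)$ for $t\le Y$, and

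$$\mathbb E\sum_{t\geq1}|M_t-M_{t-1}|^2\le1. \tag{10}$$

On a typical path, $|M_t-e^{\mathrm i\omega y}|\le\omega w+0.2=0.3$.

Now erase the loops of a typical path. Put $t_0=0$, and let $t_{j+1}$ be one plus the last time at which $X_{t_j}$ is visited. This ends with $t_k=Y$ for some $k\le K$, and every gap is at most $3w$. The point $z_j=\chi(X_{t_j})$ is within $0.3$ of $e^{\mathrm i\omega(y-t_j)}$.

Greedily choose a subsequence of the $t_j$ with gaps in $[10w,13w]$. It has at least $Y/(13w)-1\ge y/(15w)$ gaps. Across each gap, $z$ moves by at least $2\sin(1/2)-0.6>0.3$. Therefore

$$\sum_j|z_{j+1}-z_j|\ge\frac y{50w}.$$

Since $X_{t_{j+1}-1}=X_{t_j}$, we have $|z_{j+1}-z_j|\le|M_{t_{j+1}}-M_{t_{j+1}-1}|+\omega$. Also $K\omega\le y/(100w)$. So at most $K$ martingale increments have total modulus at least $y/(100w)=2\sqrt K$. By Cauchy–Schwarz, their squared moduli sum to at least $4$. This happens with probability at least $0.9$, contradicting (10). ∎

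### B. Hard Instances

Our hard MDPs ask the agent how long it has waited.

**Lemma 5.** *Let $L\ge2\cdot10^5K$ be an integer and $w=L/(2\cdot10^5\sqrt K)$. For $y=1,\dots,10L$, let $z_y$ be a finitely supported sequence in $[-1,1]$, and put $f_y(t)=\sum_{u\ge0}d(t+u)z_y(u)$. Suppose that*

$$f_t(t)-f_y(t)\ge\Gamma\qquad\text{whenever }t,y\in\{1,\dots,10L\}\text{ and }|t-y|>w.$$

*Then $\mathcal L_K(d)\ge\Gamma/300$.*

*Proof.* The initial state pays zero and is left with probability $1/L$ per step, whatever the action. The agent thus reaches a decision state at a geometric time $Y$. There, action $y$ starts a deterministic path that pays $(1+z_y(u))/2$ after $u$ steps. All these paths have a common length covering the supports, and they end in an absorbing state with reward zero.

Let $\hat Y$ be a controller's action at the decision state. Its memory while waiting is a homogeneous Markov chain. Conditioning an absorbing chain on its final outcome preserves this property, by the Doob transform. Hence Lemma 4 applies to $Y$ given $\hat Y=y$, for every $y\ge L/1000$ of positive probability.

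If $\hat Y<L/1000$ and $|Y-\hat Y|\le w$, then $Y\le L/500$, which has probability at most $0.002$. Also $\mathbb P(Y>10L)\le e^{-10}$. So with probability at least $0.007$, both $Y\le10L$ and $|Y-\hat Y|>w$.

An unrestricted policy knows $Y$ and picks the best path. It never does worse than the controller, and on this event it gains at least $\Gamma/2$. ∎

**Theorem 4.** *Suppose $\mathcal A_1$ holds and $\varphi$ is not QH. There is $c>0$ such that $\mathcal L_K(d_n)\ge cn/K$ for $1\le K\le cn$. If $\varphi$ is discontinuous at some $x_0>0$, the bound improves to $cn/\sqrt K$.*

*Proof.* Constants here depend only on $\varphi$. For smooth $\psi$ with compact support in $(0,\infty)$, the function

$$F_\psi(x)=\int_0^\infty\varphi(x+u)\psi(u)\,du$$

is smooth on $[0,\infty)$. Fix $\psi_1$ with $F_{\psi_1}(0)>0$.

Suppose $(F_\psi/F_{\psi_1})'(0)=0$ for every $\psi$. Then $\int\varphi\psi'=\kappa\int\varphi\psi$ for a constant $\kappa$, so $\varphi'=-\kappa\varphi$ as distributions. By monotonicity and $\mathcal A_1$, $\varphi$ would be QH.

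Hence there are $\psi_2$ and $\xi>0$ such that $F_{\psi_1}$ and $|\rho'|$ are bounded below by positive constants on $[0,\xi]$, where $\rho=F_{\psi_2}/F_{\psi_1}$. Take $L=\lfloor\xi n/10\rfloor$ and use the quadratic scoring rule

$$z_y(u)=c_0\big[2\rho(y/n)\psi_2(u/n)-\rho(y/n)^2\psi_1(u/n)\big],$$

with $c_0>0$ small enough that $|z_y|\le1$. The integrands have bounded variation, so comparing sums with integrals gives, uniformly in $t$ and $y$,

$$f_t(t)-f_y(t)=c_0nF_{\psi_1}(t/n)\big(\rho(t/n)-\rho(y/n)\big)^2+O(1).$$

For $|t-y|>w$, this is at least $c_1n/K-O(1)$. Lemma 5 proves the first claim once $n/K$ is large enough.

For the second claim, let $J=\varphi(x_0-)-\varphi(x_0+)>0$. Choose $0<\xi<x_0/3$ so that $\varphi$ varies by at most $J/2$ on each of $[x_0-3\xi,x_0)$ and $(x_0,x_0+3\xi]$. Put $L=\lfloor\xi n/10\rfloor$, $v=\lfloor x_0n\rfloor$ and $m=\lfloor w/2\rfloor$.

Let $z_y$ equal $1$ at $v-y-j$ and $-1$ at $v-y+j$ for $1\le j\le m$, and zero elsewhere. Then

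$$f_y(t)=\sum_{j=1}^m\big[d_n(v+t-y-j)-d_n(v+t-y+j)\big].$$

If $t=y$, each term is at least $J$. If $|t-y|>w$, its two arguments lie on the same side of the jump, so each term is at most $J/2$. Lemma 5 applies with $\Gamma=mJ/2$, which is of order $n/\sqrt K$ when $n/K$ is large enough. ∎

### C. Generalized Hyperbolic Discounting

For the discount function of Loewenstein and Prelec [3], the restriction $K\le cn$ can be removed.

**Corollary 1.** *Let $d(t)=(1+t/n)^{-\alpha}$ with $\alpha>1$. For all $n,K\ge1$,*

$$\mathcal L_K(d)=\Theta\Big(\frac1K\sum_{t\ge K}d(t)\Big),$$

*with constants depending only on $\alpha$.*

*Proof.* We have $d(T+t)=d(T)\big(1+t/(n+T)\big)^{-\alpha}$, and the tail sum from $T$ is of order $(n+T)d(T)$.

For the upper bound, count the first $T=\lfloor K/2\rfloor$ steps exactly while acting optimally. Then use Theorem 2 with the remaining memory states.

For the lower bound, take $T=\lceil K/c\rceil$, with $c$ from Theorem 4. Precede the hard MDP for scale $n+T$ by a zero-reward path of length $T$. This path affects only the initial distribution of the memory.

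Both bounds are of order $(n+T)d(T)/K$, and in both cases $n+T=\Theta(n+K)$. ∎

## VI. Conclusion

Near-optimal precommitment needs an amount of memory that is bounded independently of the horizon and of the environment. The shape of the preference sets that amount: two states for QH discounting, $\Theta(1/\varepsilon)$ for other convex profiles, and $\Theta(1/\varepsilon^2)$ for deadlines.

These guarantees are additive and worst-case, and we have not optimized the constants. In the convex case they concern the memory needed to execute a plan, since the controller is computed from date-indexed tables. Whether it can be learned model-free with only $O(1/\varepsilon)$ tables remains open.
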